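\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\begin{frontmatter}

\title{Maximal growth and the critical order of bilinear Caputo control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of maximizing the state of ${}^C\!D^\alpha x=A(t)x$, $0<\alpha\le1$, where the control $A(\cdot)$ is any measurable function with values in a compact convex set of matrices. For $\alpha<1$ the transition matrices do not compose, but we show that they obey an exact composition law after averaging over the intermediate time. This gives a formula for the maximal exponential growth rate $\lambda_\alpha\ge0$. We prove that convergence of all trajectories to zero is equivalent to uniform decay at the rate $t^{-\alpha}$, and to bounded-input bounded-state stability. These properties hold exactly for the orders below a critical one, which extends Matignon's threshold from one matrix to arbitrary switching. Finally, $\lambda_\alpha^\alpha$ is nondecreasing in $\alpha$, and it takes the same positive value at two orders only if this value is an eigenvalue of an admissible matrix. Two examples are solved.
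\end{abstract}

\end{frontmatter}

\section{Introduction}

In a fractional optimal control problem (FOCP), the evolution of the state depends on its whole past. Ali, Pereira and Gama \cite{APG} approached such problems by transporting a needle variation to the final time with a state transition matrix. They illustrated the method on the growth of a resource, ${}^C\!D^\alpha x=ux$, by joining Mittag-Leffler functions at a switching time. Both steps use the classical rule $X(t,s)=X(t,\tau)X(\tau,s)$, which fails for $\alpha<1$. The maximum principle has since been proved without this rule \cite{BB,LY}, and dynamic programming has been restored on a space of histories \cite{Gom}. Two questions suggested by \cite{APG} remain. What replaces the composition rule? And how fast can a system with several interacting resources be made to grow?

For $\alpha=1$, the second question is the subject of the theory of switched linear systems \cite{Bar,Mar}, which rests on the composition rule. For $\alpha<1$ and a single matrix, Matignon's theorem \cite{Mat} says that all solutions tend to zero exactly when all eigenvalues lie outside the closed sector $|\arg w|\le\alpha\pi/2$. A positive eigenvalue $r$ produces the growth rate $r^{1/\alpha}$; see \cite{TT} for multi-sector models. For time-varying matrices there are sufficient conditions of Lyapunov type \cite{LCP,ADG}, and a fractional Lyapunov exponent for individual solutions \cite{CDT}. We know of no earlier necessary and sufficient stability condition for a general set of matrices under arbitrary switching, when the memory is not reset at the switching times.

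In this paper, we answer the first question by the identity
\begin{equation}\label{law}
X(t,s)=\frac1{t-s}\int_s^tX(t,\tau)\big[\alpha X(\tau,s)+(1-\alpha)I\big]\,d\tau .
\end{equation}
We then answer the second for any compact convex set of matrices and any order in $(0,1]$. One number $\rho_\alpha$, computed from the optimal values of a FOCP, gives the growth rate and decides stability. It is nondecreasing in $\alpha$, and stability holds exactly below a critical order. Moreover, $\rho_\alpha$ is strictly increasing wherever it is positive and exceeds all real eigenvalues of the admissible matrices.

Several tools have antecedents. Commuting an inverse with the time variable is a device from the theory of matrices with off-diagonal decay \cite{Jaf}, and our differential inequality resembles those for the susceptibility in percolation \cite{AN}. The random time change that compares two orders is known for constant generators \cite{Baz}, and for time-dependent ones when the larger order is $1$ \cite{Kol}. The passage from pointwise to uniform decay is a fractional counterpart of Fenichel's uniformity lemma \cite{Fen}. The use of irreducibility is inspired by Barabanov \cite{Bar}.

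Section~\ref{sec:pre} collects notation and quoted results. Section~\ref{sec:main} states the problem and the main theorem, and gives the proof. In Section~\ref{sec:ex} we compute the critical order of a planar system and solve a multi-sector version of the resource problem of \cite{APG}. Section~\ref{sec:con} closes with open questions.

\section{Some preliminaries on fractional systems}\label{sec:pre}

Standard facts on fractional calculus can be found in \cite{Pod}. Throughout, $0<\alpha\le1$, a hat denotes the Laplace transform, and $C$ is a constant that may change from line to line.

\head{Definition 2.1.} Let $k_a(t)=t^{a-1}/\Gamma(a)$ for $a,t>0$, and $k_0=\delta_0$, so that $k_a*k_b=k_{a+b}$. The Riemann--Liouville integral is $I^\alpha f=k_\alpha*f$. The Caputo equation ${}^C_0\!D_t^\alpha x=f$, $x(0)=x_0$, means $x=x_0+I^\alpha f$.

\head{Definition 2.2.} The Mittag-Leffler and $\alpha$-exponential functions are
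\[
E_\alpha(wt^\alpha)=\sum_{m\ge0}w^mk_{m\alpha+1}(t),\qquad
e_\alpha(w,t)=\sum_{m\ge0}w^mk_{(m+1)\alpha}(t).
\]
Their transforms are $z^{\alpha-1}/(z^\alpha-w)$ and $1/(z^\alpha-w)$. The function $g_\alpha=e_\alpha(-1,\cdot)$ is a probability density. By Scheff\'e's lemma, $\alpha\mapsto g_\alpha$ is continuous into $L^1(0,\infty)$.

\head{Definition 2.3.} For kernels on $\{t>s\}$ put $(FG)(t,s)=\int_s^tF(t,\tau)G(\tau,s)\,d\tau$. In such products, $k_a$ stands for $k_a(t-s)I$, a measure acts by convolution, and a bounded measurable matrix function $A$ acts by multiplication. The two transition matrices of $A$ are
\begin{equation}\label{series}
\Phi=\sum_{m\ge0}(k_\alpha A)^mk_\alpha,\qquad
X=\sum_{m\ge0}(k_\alpha A)^mk_1=\Phi k_{1-\alpha}.
\end{equation}
If $\|A\|\le K$, the series are dominated by $e_\alpha(K,t-s)$ and $E_\alpha(K(t-s)^\alpha)$. By Picard iteration (see also \cite{Bou}), the solution of ${}^C_0\!D_t^\alpha x=Ax+f$, $x(0)=x_0$, is
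\[
x(t)=X(t,0)x_0+\int_0^t\Phi(t,\tau)f(\tau)\,d\tau .
\]

\head{Remark 2.1.} Each term of \eqref{series} integrates a product $A(\tau_1)\cdots A(\tau_m)$ against an integrable function. Hence $X_A(t,s)$ and $\Phi_A(t,s)$ are weak* continuous in $A$ on bounded subsets of $L^\infty$.

\head{Definition 2.4.} Let $H\in L^1(0,\infty)$ and let $\B$ be a compact set of matrices. The pair $(H,\B)$ has \emph{finite gain} if the solutions of $x=H*(Bx)+h$ on $[0,\infty)$ satisfy $\|x\|_\infty\le C\|h\|_\infty$, with one $C$ for all measurable $\B$-valued $B$.

This property survives a small $L^1$ change of $H$: on each finite interval, include the change in $h$ and absorb it.

\head{Theorem 2.1} (see \cite[Theorems 5.2 and 6.2]{SSV}). Let $\varphi$ be holomorphic off $(-\infty,0]$ and nonnegative on $(0,\infty)$, with $\operatorname{Im}\varphi\ge0$ in the upper half-plane. Then
\[
\varphi(z)=\varphi(0+)+bz+\int_0^\infty(1-e^{-zy})\,\mu(dy)
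\]
with $b\ge0$ and a positive measure $\mu$. There is a subordinator $S$ with $\E e^{-zS_r}=e^{-r\varphi(z)}$. This is a nondecreasing process with independent stationary increments, sent to $+\infty$ at rate $\varphi(0+)$.

For $\varphi(z)=(z+\theta)^\gamma-\theta^\gamma$, with $0<\gamma<1$ and $\theta\ge0$, one obtains the stable and tempered stable subordinators. These are the sums of their jumps, and $S_r$ has a density for $r>0$.

\head{Theorem 2.2} (Paley--Wiener, see \cite[Chapter 2]{GLS}). If $F\in L^1(0,\infty)$ is matrix valued and $\det(I-\hat F(z))\ne0$ for $\operatorname{Re}z\ge0$, then $\delta_0I-F$ has a convolution inverse in $\delta_0I+L^1(0,\infty)$.

\section{The growth problem and the main theorem}\label{sec:main}

For each horizon $T$, consider the problem
\begin{eqnarray*}
(P_T)\ \mbox{Maximize}&&|x(T)|\\
\mbox{subject to}&&{}^C_0\!D_t^\alpha x(t)=A(t)x(t),\\
&&|x(0)|\le1,\quad A(\cdot)\in\mathcal U,
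\end{eqnarray*}
under the following assumptions.
\begin{itemize}
\item[(H1)] $\A\subset\R^{n\times n}$ is nonempty, compact and convex. We put $K=\max_{\A}\|A\|$.
\item[(H2)] $\mathcal U$ is the set of all measurable functions from $[0,\infty)$ to $\A$.
\end{itemize}
With the weak* topology, $\mathcal U$ is a compact metrizable space. Put
\[
V_\alpha(T)=\sup_{A\in\mathcal U}\|X_A(T,0)\|,\qquad
U_\alpha(T)=\sup_{A\in\mathcal U}\|\Phi_A(T,0)\|.
\]
Thus $V_\alpha(T)$ is the value of $(P_T)$. The maximal growth rate is
\[
\lambda_\alpha=\max\Big\{0,\ \limsup_{T\to\infty}T^{-1}\log V_\alpha(T)\Big\}.
\]
For the numbers $\sigma>0$ with $\hat V_\alpha(\sigma)<\infty$, define
\[
a_\alpha(\sigma)=\sigma^\alpha-\frac{\sigma^{\alpha-1}}{\hat V_\alpha(\sigma)},
\qquad \rho_\alpha=\inf_\sigma a_\alpha(\sigma).
\]
In other words, $a_\alpha(\sigma)$ is the number $w$ for which $E_\alpha(wT^\alpha)$ and $V_\alpha(T)$ have the same transform at $\sigma$. Finally, let $r_*$ be the largest real eigenvalue of a member of $\A$, with $r_*=-\infty$ if there is none.

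\head{Theorem 3.1.} Assume (H1), (H2) and $0<\beta<\alpha\le1$.
\begin{itemize}
\item[(i)] \emph{Growth.} We have $\lambda_\alpha^\alpha=\max\{\rho_\alpha,0\}$. If $\lambda_\alpha>0$, some control satisfies $\limsup_{t\to\infty} t^{-1}\log\|X(t,0)\|=\lambda_\alpha$.
\item[(ii)] \emph{Stability.} The following are equivalent:
\begin{itemize}
\item[(a)] for every control and initial state, $x(t)\to0$ as $t\to\infty$;
\item[(b)] $\rho_\alpha<0$, that is, $\sigma\hat V_\alpha(\sigma)<1$ for some $\sigma>0$;
\item[(c)] $V_\alpha(T)\le C(1+T)^{-\alpha}$ for all $T\ge0$;
\item[(d)] the solutions of ${}^C_0\!D_t^\alpha x=Ax+f$, $x(0)=0$, satisfy $\|x\|_\infty\le C\|f\|_\infty$, with one $C$ for all controls.
\end{itemize}
When they hold, we call $\A$ \emph{stable at order $\alpha$}. In that case $U_\alpha(T)\le CT^{-1-\alpha}$ for $T\ge1$.
\item[(iii)] \emph{Comparison.} We have $r_*\le\rho_\beta\le\rho_\alpha$. There is $\alpha_c\in[0,1]\cup\{\infty\}$, depending only on $\A$, such that $\A$ is stable at order $\alpha$ if and only if $\alpha<\alpha_c$. Also, $\A-\kappa I$ is stable at order $\alpha$ for every $\kappa>\max\{\rho_\alpha,0\}$.
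\item[(iv)] \emph{Equality.} Suppose that $\rho_\beta=\rho_\alpha$. If this value is positive, or if it is zero and $\alpha=1$, then it equals $r_*$.
\end{itemize}

\head{Proof of Theorem 3.1}

\medskip

The composition law turns into a scalar differential inequality for $\hat V_\alpha$, which is the basis of (i) and (ii). A random time change gives (iii), and a martingale argument settles the case of equality. We omit the index $\alpha$ while the order is fixed, and write $V^*(T)=\sup_{[0,T]}V\ge1$.

\head{Lemma 3.1.} For every control, \eqref{law} holds, and
\begin{equation}\label{law2}
(t-s)\Phi(t,s)=\alpha\int_s^tX(t,\tau)\Phi(\tau,s)\,d\tau .
\end{equation}
Write $F^\sigma(t,s)=e^{-\sigma(t-s)}F(t,s)$. For each $\sigma>0$ there is a probability measure $\pi$ on $[0,\infty)$ such that
\begin{equation}\label{law3}
X=\Phi^\sigma k_{1-\alpha}+\sigma X^\sigma\pi X .
\end{equation}

\head{Proof of Lemma 3.1.}
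The map $(\mathcal DF)(t,s)=(t-s)F(t,s)$ obeys Leibniz' rule for products of kernels and commutes with multiplication by $A$. Also $\mathcal Dk_a=ak_{a+1}=ak_1k_a$. Applying $\mathcal D$ to \eqref{series} gives
\[
\mathcal D\Phi=\alpha\sum_{i,j\ge0}(k_\alpha A)^ik_1\,k_\alpha(Ak_\alpha)^j=\alpha X\Phi ,
\]
which is \eqref{law2}. Hence $\mathcal DX=\mathcal D(\Phi k_{1-\alpha})=\alpha XX+(1-\alpha)Xk_1$, which is \eqref{law}.

Theorem 2.1 applies to $\varphi(z)=z^\alpha(z+\sigma)^{1-\alpha}$. Here $\varphi(0+)=0$, and $\varphi(z)-z\to(1-\alpha)\sigma$ as $z\to+\infty$. So $b=1$ and $\mu$ has mass $(1-\alpha)\sigma$. Thus $\pi=\alpha\delta_0+\mu/\sigma$ is a probability measure with $\sigma\hat\pi(z)=z+\sigma-\varphi(z)$. Comparing transforms gives $k_\alpha-k_\alpha^\sigma=\sigma k_1^\sigma\pi k_\alpha$. Telescoping each term of \eqref{series}, we obtain
\[
\Phi-\Phi^\sigma=\sum_{i,j\ge0}(k_\alpha^\sigma A)^i(k_\alpha-k_\alpha^\sigma)(Ak_\alpha)^j=\sigma X^\sigma\pi\Phi .
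\]
Multiplication by $k_{1-\alpha}$ on the right gives \eqref{law3}. \hfill$\square$

\medskip

Taking suprema in \eqref{law} and \eqref{law2} yields
\begin{equation}\label{sub}
TV\le\alpha\,V*V+(1-\alpha)\,1*V,\qquad TU\le\alpha\,V*U .
\end{equation}
The next two lemmas connect $V$ with individual controls.

\head{Lemma 3.2.} For $T\ge1$ we have $U(T)\le CV^*(T)$ and $V^*(T+1)\le CV^*(T)$.

\head{Proof of Lemma 3.2.}
By \eqref{series}, $\Phi=k_\alpha+\Phi Ak_\alpha$ and $\partial_sX(t,s)=-\Phi(t,s)A(s)$. For $0<d<t-s$, integration by parts on $[s+d,t]$ therefore gives
\begin{equation}\label{parts}
\begin{split}
\Phi(t,s)={}&-\int_s^{s+d}\partial_\tau X(t,\tau)\,k_\alpha(\tau-s)\,d\tau+k_\alpha(d)X(t,s+d)\\
&+\int_{s+d}^tX(t,\tau)\,k_\alpha'(\tau-s)\,d\tau .
\end{split}
\end{equation}
Fix $d\le1/2$ with $Kk_{\alpha+1}(d)\le1/2$. For $T\ge1$ we get
\[
U(T)\le\tfrac12\sup_{[1/2,T]}U+2k_\alpha(d)V^*(T).
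\]
Taking the supremum over $[1,T]$ and absorbing proves the first bound. The formula for $\partial_sX$ then gives $V^*(T+h)\le V^*(T)+ChV^*(T+h)$. Iterating with a small fixed $h$ proves the second. \hfill$\square$

\head{Lemma 3.3.} Let $\omega\ge0$. If $e^{-\omega T}V(T)$ is unbounded, then $e^{-\omega t}\|X_A(t,0)\|$ is unbounded for all $A$ outside a meagre subset of $\mathcal U$.

\head{Proof of Lemma 3.3.}
It suffices to show that each closed set
\[
\{A:\|X_A(t,0)\|\le Ne^{\omega t}\mbox{ for all }t\ge0\}
\]
has empty interior. Suppose that it contains a nonempty open set $O$. A basic weak* neighbourhood involves finitely many integrable functions. Hence there are a control $A^0$ and numbers $0<\delta<1<P$ such that $O$ contains every control that agrees on $[0,P-1]$ with some $A^0(s+\cdot)$, $0\le s\le\delta$. Since $\delta$ can be taken small, we may also arrange that $A^0$ takes constant values $B_1,\dots,B_l$ on subintervals of $(0,\delta)$, where the $B_i$ span the linear hull of $\A$.

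Choose record times $T_j\to\infty$ of $e^{-\omega T}V(T)$. Then $V(T_j)=V^*(T_j)$ and $e^{-\omega T_j}V(T_j)\to\infty$. Let $A_j$ be $A^0$ on $[0,P]$, followed by a maximizer for $V(T_j)$. With $t_j=P+T_j$, put
\[
Y_j(s)=X_{A_j}(t_j,s)/V(T_j),\qquad \Psi_j(s)=\Phi_{A_j}(t_j,s)/V(T_j).
\]
Then $\|Y_j(P)\|=1$, $Y_j'=-\Psi_jA_j$, and $Y_j\to0$ on $[0,\delta]$. For $\alpha=1$ this is impossible, because $Y_j(0)=Y_j(P)X_{A^0}(P,0)$ and the last factor is invertible.

Let $\alpha<1$. By Lemma 3.2, the $Y_j$ are uniformly bounded on $[0,t_j]$, and so are the $\Psi_j$ on $[0,t_j-1]$. Along a subsequence, $Y_j\to Y$ locally uniformly and $Y_j'\to Y'$ weak* on compact intervals. By \eqref{parts}, $\Psi_j$ converges pointwise to
\begin{equation}\label{Psi}
\begin{split}
\Psi(s)={}&-\int_s^{s+d}Y'(\tau)k_\alpha(\tau-s)\,d\tau+k_\alpha(d)Y(s+d)\\
&+\int_{s+d}^\infty Y(\tau)k_\alpha'(\tau-s)\,d\tau ,
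\end{split}
\end{equation}
where $d>0$ is arbitrary. Since $Y=0$ on $[0,\delta]$, on the subinterval where $A^0=B_i$ we have
\[
0=\Psi(s)B_i=\frac{\alpha-1}{\Gamma(\alpha)}\int_\delta^\infty Y(\tau)B_i\,(\tau-s)^{\alpha-2}\,d\tau .
\]
By analyticity, the integral vanishes for all $s<\delta$. Insert
\[
\Gamma(2-\alpha)(\tau-s)^{\alpha-2}=\int_0^\infty\zeta^{1-\alpha}e^{-\zeta(\tau-s)}\,d\zeta
\]
and use the uniqueness of the Laplace transform twice. This gives $YB_i\equiv0$ for every $i$. By \eqref{Psi}, $\Psi B\equiv0$ for every $B\in\A$. Hence $Y_j'=-(\Psi_j-\Psi)A_j\to0$, and $Y$ is constant. This contradicts $Y(0)=0$ and $\|Y(P)\|=1$. \hfill$\square$

\head{Part (i).}
The truncation $V_N=V1_{[0,N]}$ also satisfies the first inequality in \eqref{sub}. Therefore, for all $\sigma>0$,
\[
-\hat V_N'\le\alpha\hat V_N^2+(1-\alpha)\hat V_N/\sigma .
\]
This says precisely that $\sigma^\alpha-\sigma^{\alpha-1}/\hat V_N(\sigma)$ is nondecreasing. Suppose that $\hat V(\sigma_0)<\infty$. Letting $N\to\infty$, we get
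\begin{equation}\label{ric}
\hat V(\sigma)\le\frac{\sigma^{\alpha-1}}{\sigma^\alpha-a(\sigma_0)}
\qquad\mbox{if }0<\sigma\le\sigma_0\mbox{ and }\sigma^\alpha>a(\sigma_0).
\end{equation}
If $\hat V(\sigma)<\infty$, then by \eqref{sub} the function $v(T)=e^{-\sigma T}V(T)$ satisfies
\[
Tv(T)\le\hat V(\sigma)\Big(1+\sup_{[0,T]}v\Big),
\]
so it is bounded. Thus $\lambda=\inf\{\sigma>0:\hat V(\sigma)<\infty\}$, and \eqref{ric} gives $\lambda^\alpha\le\max\{\rho,0\}$. Conversely, $\rho\le a(\sigma)<\sigma^\alpha$ for all $\sigma>\lambda$. The last assertion of (i) follows from Baire's theorem and Lemma 3.3, applied to all rational $\omega\in[0,\lambda)$.

\head{Part (ii).}
(b)$\Rightarrow$(d). By \eqref{ric}, $\hat V(\sigma)\le C\sigma^{\alpha-1}$ for small $\sigma$. By \eqref{sub}, the truncations of $U$ satisfy $-\hat U_N'\le\alpha\hat V\hat U_N$. For a large fixed $\sigma_1$ we obtain
\[
\int_0^\infty U\le\hat U(\sigma_1)\exp\Big(\alpha\int_0^{\sigma_1}\hat V\Big)<\infty ,
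\]
and (d) follows.

(d)$\Rightarrow$(c). Condition (d) means that $\int_0^T\|\Phi(T,\tau)\|\,d\tau\le C$ for all controls and all $T$. Since $X=\Phi k_{1-\alpha}$, we get $\int_0^T\|X(T,\tau)\|\,d\tau\le CT^{1-\alpha}$. Now \eqref{law} gives $V(T)\le CT^{-\alpha}V^*(T)$. This shows first that $V$ is bounded, and then that (c) holds.

Clearly (c) implies (a). It also implies (b), because $V\to0$ gives $\sigma\hat V(\sigma)\to0$ as $\sigma\to0$. When (b)--(d) hold, $U$ is integrable, and splitting $V*U$ at $T/2$ gives
\[
TU(T)\le CT^{-\alpha}+o(T)\sup_{[T/2,T]}U .
\]
So $u(T)=T^{1+\alpha}U(T)$ satisfies $u(T)\le C+o(1)\sup_{[T/2,T]}u$, and is bounded.

(a)$\Rightarrow$(b). By Lemma 3.3 with $\omega=0$, $V$ is bounded by some constant $\bar v$. We claim that
\begin{equation}\label{ces}
\sup_{A\in\mathcal U}\frac1T\int_0^T\|X_A(t,0)\|\,dt\longrightarrow0 .
\end{equation}
Otherwise this mean is at least some $c>0$ along a sequence $(A_j,T_j)$ with $T_j\to\infty$. Let $\nu$ be a weak limit point of the probability measures $T_j^{-1}\int_0^{T_j}\delta_{A_j(\tau+\cdot)}\,d\tau$ on $\mathcal U$. For $\sigma>0$, the function
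\[
F_\sigma(A)=\sigma\int_0^\infty e^{-\sigma r}\|X_A(r,0)\|\,dr
\]
is continuous on $\mathcal U$ and bounded by $\bar v$. By \eqref{law3},
\[
\|X(t,0)\|\le\big((e^{-\sigma\cdot}U)*k_{1-\alpha}\big)(t)+\bar v\,\sigma\int_0^te^{-\sigma(t-\tau)}\|X(t,\tau)\|\,d\tau .
\]
Average over $[0,T_j]$. The first term contributes at most $C\hat U(\sigma)T_j^{-\alpha}$, and $\hat U(\sigma)<\infty$ by Lemma 3.2. Hence $c\le\bar v\int F_\sigma\,d\nu$ for every $\sigma>0$. But (a) gives $F_\sigma\to0$ pointwise as $\sigma\to0$. Dominated convergence yields a contradiction, which proves \eqref{ces}.

Now \eqref{law} and \eqref{ces} give $\limsup V\le(1-\alpha)\limsup V$. Thus $V\to0$, and (b) follows.

\head{Part (iii).}
Let $S$ be a subordinator with exponent $\varphi$, and let $h$ be a function with $\hat h=\varphi^{-\alpha}$. Comparing transforms shows that
\[
\int_0^\infty k_\alpha(r)\,\mathbb P(S_r\in dy)\,dr=h(y)\,dy\qquad\mbox{on }[0,\infty).
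\]
Let $F$ be bounded and Borel with bounded support, and put $r_0=y_0=0$. Since the increments of $S$ are independent and stationary,
\begin{equation}\label{tc}
\begin{split}
&\int_{0<y_1<\dots<y_m}F(y_1,\dots,y_m)\prod_{i=1}^mh(y_i-y_{i-1})\,dy\\
&\qquad=\E\int_{0<r_1<\dots<r_m}F(S_{r_1},\dots,S_{r_m})\prod_{i=1}^mk_\alpha(r_i-r_{i-1})\,dr .
\end{split}
\end{equation}

First take $\varphi(z)=z^\gamma$ with $\gamma=\beta/\alpha$, so that $h=k_\beta$. Apply \eqref{tc} to
\[
F=A(T-y_1)\cdots A(T-y_m)1_{\{y_m<T\}}
\]
and sum over $m$. The sum converges absolutely, as one sees on replacing $A$ by $K$. Put $L_T=\inf\{r:S_r\ge T\}$ and $\tilde A(\tau)=A(T-S_{L_T-\tau})$. With superscripts indicating the order, the result is
\[
X_A^{(\beta)}(T,0)=\E\,X_{\tilde A}^{(\alpha)}(L_T,0),\qquad\mbox{hence}\qquad V_\beta(T)\le\E\,V_\alpha(L_T).
\]
If $T$ is an independent exponential variable of rate $\sigma$, then $\mathbb P(L_T>r)=\E e^{-\sigma S_r}=e^{-r\sigma^\gamma}$. Therefore $\sigma\hat V_\beta(\sigma)\le\sigma^\gamma\hat V_\alpha(\sigma^\gamma)$. This gives $a_\beta(\sigma)\le a_\alpha(\sigma^\gamma)$ whenever the right side is defined, so $\rho_\beta\le\rho_\alpha$. If $r_*$ is finite, a constant control gives $V_\beta(T)\ge E_\beta(r_*T^\beta)$, so $\rho_\beta\ge r_*$.

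The equation in (d) is equivalent to $x=g_\alpha*((A+I)x+f)$. Conversely, if $x=g_\alpha*((A+I)x)+h_0$, then $x-h_0$ solves it with $f=(A+I)h_0$. Thus
\begin{equation}\label{gain}
\A\mbox{ is stable at order }\alpha\iff(g_\alpha,\A+I)\mbox{ has finite gain}.
\end{equation}
By Definitions 2.2 and 2.4, the set of stable orders is open in $(0,1]$. By the monotonicity of $\rho_\alpha$, it contains every order smaller than one of its elements. This gives $\alpha_c$.

Next take $\varphi(z)=(z^\alpha+\kappa)^{1/\alpha}$ with $\kappa>0$. Theorem 2.1 applies, because $0<\arg(z^\alpha+\kappa)<\alpha\pi$ in the upper half-plane. Here $h=e_\alpha(-\kappa,\cdot)$ and $\mathbb P(S_r<\infty)=e^{-r\kappa^{1/\alpha}}$. The solution of ${}^C_0\!D_t^\alpha x=(A-\kappa I)x+f$, $x(0)=0$, is $\sum_m(hA)^mhf$. Applying \eqref{tc} to each term gives
\[
x(T)=\E\int_0^\infty1_{\{S_r<T\}}\,\Phi_{A_r}(r,0)f(T-S_r)\,dr,\qquad A_r(\tau)=A(T-S_{r-\tau}).
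\]
Hence $|x(T)|\le\hat U(\kappa^{1/\alpha})\|f\|_\infty$. By Lemma 3.2 and (i), this constant is finite when $\kappa>\max\{\rho_\alpha,0\}$. This completes (iii).

\medskip

Part (iv) rests on the following result.

\head{Lemma 3.4.} Let $\B$ be a compact convex set of matrices whose growth rate at order $\alpha$ is at most $1$. Let $\varphi(z)=(z+\theta)^\gamma-\theta^\gamma$, with $0<\gamma<1$ and $\theta\ge0$, and let $H$ be the probability density with $\hat H=(1+\varphi)^{-\alpha}$. If $(H,\B)$ does not have finite gain, then $1$ is an eigenvalue of a member of $\B$.

\head{Proof of Lemma 3.4.}
Let $S$ have exponent $\varphi$, and put $G(r)=e^{-r}k_\alpha(r)$. Then $H(y)\,dy=\int G(r)\,\mathbb P(S_r\in dy)\,dr$.

\medskip
\noindent\emph{Step 1: a bounded solution.}
Put $\B$ in block triangular form with irreducible diagonal families. Each of them has growth rate at most $1$. By back substitution, at least one of them does not have finite gain. So we may assume that $\B$ has no nontrivial common invariant subspace.

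There are solutions of $x_j=H*(B_jx_j)+h_j$ and times $T_j$ such that $|x_j|\le1$ on $[0,T_j]$, $|x_j(T_j)|\ge1/2$ and $\sup|h_j|\to0$. Necessarily $T_j\to\infty$, and the functions $x_j-h_j$ are equicontinuous. Translate $T_j$ to $0$ and pass to a limit. We obtain a $\B$-valued function $B$ and a bounded, uniformly continuous $x\not\equiv0$ on $(-\infty,0]$ with
\[
x=H*v,\qquad v=Bx .
\]

\noindent\emph{Step 2: a martingale.}
For $d\ge0$ and $s\le0$, let
\[
Z(d,s)=\int_0^\infty G(d+r)\,\E v(s-S_r)\,dr .
\]
Then $Z(0,s)=x(s)$ and $|Z(d,s)|\le Ce^{-d}$. The function $Z$ is continuous, with a modulus that depends on $v$ only through $\|v\|_\infty$.

For a unit row vector $p$ and a $\B$-valued control $\tilde B$, define $q$, $m$ and $M$ by
\begin{gather*}
q=m*G,\qquad m=p\,\delta_0+q\tilde B\,dr,\\
M(R,s)=\int_{r\le R}m(dr)\,Z(R-r,s).
\end{gather*}
Here $q(r)=e^{-r}p\,\Phi(r,0)$ for the control $\tau\mapsto\tilde B(r-\tau)$. By Lemma 3.2, for each $\epsilon>0$ we have $|q(r)|\le C_\epsilon e^{\epsilon r}$ for $r\ge1$, uniformly in $p$ and $\tilde B$.

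Fix the control up to time $R$, and continue it by $\tilde B(R+r)=B(s-S_r)$. We claim that
\begin{equation}\label{mart}
\E\,M(R+d,\,s-S_d)=M(R,s),\qquad d\ge0 .
\end{equation}
Translate time so that $R=0$, and put $w(r)=v(s-S_r)$. The Markov property at time $d$ and the relation $q=m*G$ show that the left side equals
\begin{align*}
&\E\int_{r\le d}m(dr)\int_d^\infty G(r'-r)w(r')\,dr'\\
&\quad=\E\int_{r\le d}m(dr)\int_{\max(r,0)}^\infty G(r'-r)w(r')\,dr'-\E\int_0^dq(r')w(r')\,dr' .
\end{align*}
The part $r\le0$ of the first term is $M(0,s)$. By the Markov property at time $r$, the part $r>0$ is
\[
\E\int_0^dq(r)\tilde B(r)x(s-S_r)\,dr=\E\int_0^dq(r)w(r)\,dr .
\]
This proves \eqref{mart}.

\medskip
\noindent\emph{Step 3: limits at large times.}
Taking suprema also over $p$ and $\tilde B$, put
\[
N(R)=\sup_{s\le0}|M(R,s)|,\qquad Q(R)=1+\sup_{1\le r\le R}|q(r)| .
\]
By \eqref{mart}, $N$ is nondecreasing. Also $N(0)>0$, $N\le CQ$, and $Q$ grows subexponentially. Applying this to the product $NQ$, we find $R_j\to\infty$ with
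\[
N(R_j+j)\le(1+1/j)N(R_j),\qquad Q(R_j+j)\le(1+1/j)Q(R_j).
\]
We may assume that $N(R_j)/Q(R_j)\to c\ge0$.

Given centres $\tau_j\le R_j$ with $\tau_j\to\infty$, consider all sequences $(q_j,\tilde B_j)$ as in Step 2. The pairs $\big(q_j(\tau_j+\cdot)/Q(R_j),\tilde B_j(\tau_j+\cdot)\big)$ have subsequences that converge locally uniformly in the first component and weak* in the second. Let $\mathcal Q$ be the set of all such limits. Its elements satisfy
\[
|q|\le1,\qquad q=(q\tilde B)*G\quad\mbox{on }\R .
\]
The functions $M_j(\tau_j+\cdot,\cdot)/Q(R_j)$ converge to the function $M$ defined by $m=q\tilde B\,dr$, and the proof of \eqref{mart} applies to it. If we change $\tilde B$ after any time and solve for $q$, we stay in $\mathcal Q$. Indeed, the same change can be made along the subsequence, and the limiting Volterra equation has a unique solution.

\medskip
\noindent\emph{Step 4: the case $c=0$.}
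Then $Q(R_j)\to\infty$. Choose $\tau_j$ where the supremum defining $Q(R_j)$ is nearly attained. Thus $\tau_j\to\infty$, and the span $W$ of all values $q(R)$ over $\mathcal Q$ is nonzero. Since $c=0$, we have $M\equiv0$ for all elements of $\mathcal Q$.

If a column vector $e$ annihilates $W$, then $(q\tilde Be)*G=0$. Convolving with $e^{-r}k_{1-\alpha}$ and differentiating gives $q\tilde Be=0$ almost everywhere. Switching to a constant $B_0\in\B$ at time $R$ shows that $q(R)B_0e=0$. So $W$ is invariant under $\B$, and it is the whole space.

Now compare the continuations by constants $B_0,B_1\in\B$ after time $R$. Their values of $M(R+d,s)$ differ by $d\,q(R)(B_0-B_1)x(s)+o(d)$, and both are zero. Hence $(B_0-B_1)x(s)=0$ for all $B_0,B_1$ and $s$. Therefore $x=H*(B_0x)$.

Since $x\not\equiv0$, Theorem 2.2 gives $z$ with $\operatorname{Re}z\ge0$ for which $I-\hat G(\varphi(z))B_0$ is singular. On the other hand, use the constant control $B_0$ in Step 2. For $\operatorname{Re}\zeta>0$ and every $p$, it gives
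\[
\hat q(\zeta)\big(I-\hat G(\zeta)B_0\big)=\hat G(\zeta)p,
\]
so $I-\hat G(\zeta)B_0$ is invertible. As $\operatorname{Re}\varphi(z)>0$ unless $z=0$, we must have $z=0$. Thus $I-B_0$ is singular.

\medskip
\noindent\emph{Step 5: the case $c>0$.}
Take $\tau_j=R_j$, and choose data with $M_j(R_j,s_j)\ge(1-1/j)N(R_j)$. Pass to the limit also in $(x,B)(s_j+\cdot)$ on $(-\infty,0]$. The limit still solves $x=H*(Bx)$, and we keep the same notation for it. We obtain an element of $\mathcal Q$ with $M(0,0)=c$, such that $M(R,s)\le c$ for all $R\ge0$, all $s\le0$ and all continuations after time $0$. Use the continuation $\tilde B(r)=B(-S_r)$. Then \eqref{mart} forces
\begin{equation}\label{const}
M(R,-S_R)=c\quad\mbox{almost surely, for each }R\ge0 .
\end{equation}

Fix $R>1$. Let $S^\delta$ be obtained from $S$ by deleting the jumps larger than $\delta$ that occur in $(1,R]$. The event that there are no such jumps has positive probability and is independent of $S^\delta$. So \eqref{const} also holds with $S^\delta$ in place of $S$. As $\delta\to0$, we have $S^\delta_r\to S_1$ uniformly on $[1,R]$. Moreover, $S_1$ has a density and is independent of the later increments. Continuity of translations in $L^1_{\rm loc}$ therefore gives
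\[
\E\int_1^R\|B(-S^\delta_r)-B(-S_1)\|\,dr\longrightarrow0 .
\]
The function $M$ depends continuously on the control and on $s$. Consequently, if the control is frozen at $B_0=B(-S_1)$ after time $1$, then $M(R,-S_1)=c$ almost surely.

Fix an outcome for which this holds for all rational $R>1$, and hence for all $R>1$. The corresponding $q$ is bounded. Let $\bar q$ be a limit point of $R^{-1}\int_0^Rq$ as $R\to\infty$. Averaging the identities $q=(q\tilde B)*G$ and $M(R,-S_1)=c$ gives
\[
\bar q=\bar qB_0,\qquad c=\bar qB_0\int_0^\infty Z(y,-S_1)\,dy .
\]
Thus $\bar q\ne0$, and $1$ is an eigenvalue of $B_0$. \hfill$\square$

\head{Part (iv).}
Suppose that $\rho_\beta=\rho_\alpha>0$. Rescaling time shows that both numbers are positively homogeneous of degree one in $\A$. So we may assume that they equal $1$. Take $\B=\A$, $\theta=1$ and $\gamma=\beta/\alpha$, which gives $H(t)=e^{-t}k_\beta(t)$. If $(H,\A)$ had finite gain, so would $(e^{\epsilon t}H,\A)$ for a small $\epsilon>0$. For a trajectory $x$ of order $\beta$, the function $y=e^{-(1-\epsilon)t}x$ solves
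\[
y=(e^{\epsilon t}H)*(Ay)+e^{-(1-\epsilon)t}x(0).
\]
We would obtain $\lambda_\beta\le1-\epsilon$, contrary to (i). Lemma 3.4 therefore gives $r_*\ge1$, and (iii) gives equality.

Suppose that $\alpha=1$ and $\rho_\beta=\rho_1=0$. Take $\B=\A+I$, $\theta=0$ and $\gamma=\beta$, which gives $H=g_\beta$. The growth rate of $\B$ at order $1$ is at most $1$. By \eqref{gain}, $(H,\B)$ does not have finite gain. Lemma 3.4 gives $r_*\ge0$, and again (iii) gives equality. This completes the proof of Theorem 3.1. \hfill$\square$

\head{Remark 3.1.} The formula for $\lambda_\alpha$ and the equivalence of (b), (c) and (d) use only that the family of controls is bounded and invariant under forward translations. They therefore apply to the translates of a single bounded measurable $A(\cdot)$. For such a system, $\sup_{s\ge0}\|X(s+T,s)\|\to0$ already implies decay at the rate $T^{-\alpha}$. This is the fractional form of the classical equivalence between uniform asymptotic and exponential stability.

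\head{Remark 3.2.} Consider the nonlinear dynamics ${}^C_0\!D_t^\alpha x=f(t,x,u)$ of \cite{APG}, with $f$ bounded and $C^1$ in $x$, and suppose that $D_xf$ takes values in $\A$. By the mean value formula, two trajectories with the same control satisfy $|x(T)-y(T)|\le V_\alpha(T)|x(0)-y(0)|$. A needle variation on $[\tau-\varepsilon,\tau]$ acts as a bounded input on that interval. If $\alpha<\alpha_c$ and $T\ge\tau+1$, it therefore moves $x(T)$ by at most $C\varepsilon(T-\tau)^{-1-\alpha}$, with $C$ independent of the horizon.

\section{Illustrative examples}\label{sec:ex}

\head{Example 4.1.} The critical order cannot be read from the eigenvalues. Identify $\R^2$ with $\mathbb C$, fix $c>1$, put $a=-1+ic$, and consider
\[
{}^C_0\!D_t^\alpha x=ax+u(t)\bar x,\qquad u(t)\in\mathbb C,\quad|u(t)|\le c .
\]
For a constant control, the eigenvalues are $-1\pm i\sqrt{c^2-|u|^2}$. So every constant control is stable at every order in $(0,1]$. Let $\Delta$ be the closed disc with centre $a$ and radius $c$. We show that
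\[
\lambda_\alpha=\max\big(\{0\}\cup\{\operatorname{Re}\zeta:\operatorname{Re}\zeta\ge0,\ \zeta^\alpha\in\Delta\}\big),
\qquad\alpha_c=\frac4\pi\arctan\frac1c .
\]

For $w\in\Delta$, the function $x=E_\alpha(wt^\alpha)$ is a trajectory, with $u=(w-a)x/\bar x$ wherever $x\ne0$. If $w=\zeta^\alpha$ and $\operatorname{Re}\zeta\ge0$, then $x=\alpha^{-1}e^{\zeta t}+O(t^{-\alpha})$ by \cite[Theorem 1.3]{Pod}. This proves the lower bound for $\lambda_\alpha$. It also shows that stability fails when $\Delta$ meets the sector $|\arg w|\le\alpha\pi/2$.

Let $\sigma$ exceed the stated maximum. Then $|\zeta^\alpha-a|\ge c'>c$ for $\operatorname{Re}\zeta\ge\sigma$. Apply Plancherel's theorem to
\[
x=E_\alpha(at^\alpha)x(0)+e_\alpha(a,\cdot)*(u\bar x),\qquad|x(0)|\le1 .
\]
It bounds $y=e^{-\sigma t}x$ in $L^2$, uniformly in the control. Iterate the inequality $|y|\le1+K(e^{-\sigma t}k_\alpha)*|y|$ more than $1/(2\alpha)$ times and use the Cauchy--Schwarz inequality. This bounds $y$ in $L^\infty$, so $\lambda_\alpha\le\sigma$.

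If $\Delta$ misses the sector, so does $\Delta+\kappa$ for small $\kappa>0$. The same argument shows that $\A+\kappa I$ has growth rate zero, so $\A$ is stable by Theorem 3.1(iii). The smallest argument of a point of $\Delta$ is $2\arctan(1/c)$, which gives $\alpha_c$. For instance, when $c=\sqrt3$, all trajectories tend to zero exactly for $\alpha<2/3$, and some grow exponentially for every $\alpha>2/3$.

\head{Example 4.2.} We now treat the resource problem of \cite{APG} with $n$ sectors:
\begin{eqnarray*}
\mbox{Maximize}&&J=I^\alpha\Big[\sum_{i=1}^nc_i(u_i)x_i\Big](T)\\
\mbox{subject to}&&{}^C_0\!D_t^\alpha x=A(u)x,\quad x(0)=x_0\ge0,\quad u_i(t)\in\Omega_i .
\end{eqnarray*}
The sets $\Omega_i$ are compact, the $i$th column of $A(u)$ is $b_i(u_i)\ge0$, and the functions $b_i,c_i$ are continuous. Define row vectors $q,\eta$ by
\[
q=I^\alpha\eta,\qquad\eta_i(r)=\max_{v\in\Omega_i}\{q(r)b_i(v)+k_\alpha(r)c_i(v)\}.
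\]
The maximum is Lipschitz in $q$, so there is a unique locally integrable solution. Every trajectory is nonnegative, and Fubini's theorem gives
\[
\int_0^T\eta(T-t)x(t)\,dt=\Big(\int_0^T\eta\Big)x_0+\int_0^Tq(T-t)A(u(t))x(t)\,dt .
\]
By the definition of $\eta$, it follows that $J\le(\int_0^T\eta)x_0$. Equality holds when each $u_i(t)$ attains the maximum at $r=T-t$. Such a control is therefore optimal for every $x_0\ge0$.

In \cite{APG}, $n=1$, $\Omega_1=[0,1]$, $b_1(v)=v$ and $c_1(v)=1-v$. Then $\eta=\max\{q,k_\alpha\}$. Hence $q\ge k_{2\alpha}$, with equality as long as $k_{2\alpha}\le k_\alpha$. It is optimal to invest everything before the time
\[
t^*=T-\big(\Gamma(2\alpha)/\Gamma(\alpha)\big)^{1/\alpha}
\]
and nothing afterwards. This corrects the value $T-\Gamma(\alpha+1)^{1/\alpha}$ given in \cite{APG}. For $\alpha=1/2$, the final phase lasts $1/\pi$ instead of $\pi/4$.

Suppose finally that all entries of the $b_i$ are positive. Brouwer's theorem gives a positive row vector $\bar q$ and $r>0$ with $\max_v\bar qb_i(v)=r\bar q_i$ for all $i$, as in the classical theory of independently chosen columns \cite{BN}. Thus $r$ is an eigenvalue of some $A(u)$, and $\bar qx(t)\le E_\alpha(rt^\alpha)\bar qx_0$. For the convex hull of the matrices $A(u)$, we obtain $\rho_\alpha=r$ at every order. So the equality case of Theorem 3.1(iv) does occur.

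\section{Conclusion}\label{sec:con}

The averaged law \eqref{law} takes over the role of the composition rule in the theory of growth and stability of bilinear Caputo systems. For compact convex sets of matrices, it leads to an exact growth formula and to a necessary and sufficient stability test. Together with a random time change, it also gives a critical order.

Two questions are left open. For $\alpha\ge\alpha_c$, some trajectory fails to tend to zero, and by Theorem 3.1(iii) the set $\A+\kappa I$ has exponential growth for every $\kappa>0$. We have not proved that $\A$ itself has exponential growth for all $\alpha>\alpha_c$ when it contains no singular matrix; part (iv) gives this only for $\alpha=1$. It would also be useful to know whether periodic controls always approach the rate $\lambda_\alpha$, since this would give lower bounds to complement the upper bounds $a_\alpha(\sigma)$.

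\end{document}
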